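# ProtoNN Revisited: A Short Convergence Proof for Learned Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

ProtoNN (Gupta et al., 2017) compresses a nearest neighbor classifier by learning a few prototypes. Its main theorem states that, for a mixture of two Gaussians, a gradient step moves a prototype geometrically closer to its class mean. We prove this theorem using one Gaussian integral and one triangle inequality. In every dimension $d\ge2$, the proof uses exactly the original hypotheses, gives an explicit step size, and improves the contraction factor to an absolute constant. For $d=1$, the statement as printed is false when the means nearly coincide. We prove it for means at least $1/5$ apart, and give an exact criterion for the remaining instances.

## 1. Introduction

A device with a few kilobytes of memory cannot store the training set that nearest neighbor prediction needs. ProtoNN stores a small set of prototypes instead, and trains them by gradient descent on a non-convex objective. To explain why this training works, Gupta et al. (2017) study two Gaussian classes with one prototype each. Their Theorem 1 says that a prototype on the correct side of the two means contracts towards its own mean until it reaches a small ball around it.

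The standard route to such a result is to expand the squared distance after a step. One then bounds the correlation between the gradient and the error from below, bounds the norm of the gradient from above, and tunes the step size to balance the two. Our proof needs none of these steps. It rests on three observations:

a) *Three terms*: up to a constant, the risk of a prototype is a combination of three Gaussian functions. One attracts the prototype to its class mean, and the other two repel it from the two means.

b) *Exact cancellation*: for one explicit step size, the attracting term alone would carry the prototype exactly onto its class mean.

c) *Small remainder*: the error after this step consists of the two repelling terms only. The triangle inequality bounds it by $35/36$ of the old error.

The complete proof is in Appendix 6.1. The same formula also yields a one-dimensional counterexample, convergence with a fixed step size, and local strong convexity. None of these is needed for the main theorem.

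## 2. Related Works

The model and the convergence and strong convexity statements are due to Gupta et al. (2017). The only earlier proof that we know of is in their supplementary appendix. We did not have access to that appendix, so we cannot offer a line-by-line comparison, and we use no result from it.

Computing a population risk in closed form under Gaussian inputs is a standard technique; see, for example, Brutzkus & Globerson (2017). Panigrahy et al. (2017) interpret the terms of such risks as attracting and repelling potentials. We claim no novelty for this computation or its interpretation.

Finally, dividing a gradient by a kernel average is the idea behind mean shift (Fukunaga & Hostetler, 1975; Cheng, 1995), which Carreira-Perpiñán (2015) surveys. Our step size is the mean shift step size for the attracting term alone. Our contribution is to show that this choice reduces the ProtoNN theorem to a triangle inequality.

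## 3. Problem Formulation

A labeled point $(\mathbf x,\mathbf y)\in\mathbb R^d\times\mathbb R^2$ comes from one of two equally likely classes. In the first, $\mathbf x\sim\mathcal N(\mu_+,I)$ and $\mathbf y=\mathbf e_1$. In the second, $\mathbf x\sim\mathcal N(\mu_-,I)$ and $\mathbf y=\mathbf e_2$. Let $\mathbb E_+$ and $\mathbb E_-$ denote expectation within each class.

As in the original theorem, the projection is $W=I$, the prototype labels are $Z=[\mathbf e_1,\mathbf e_2]$, and the kernel is $K(\mathbf b,\mathbf x)=e^{-\|\mathbf b-\mathbf x\|^2/2}$. The population risk of the prototypes $B=[\mathbf b_+,\mathbf b_-]$ is then

$$\mathcal R=\mathbb E\,\big\|\mathbf y-\mathbf e_1K(\mathbf b_+,\mathbf x)-\mathbf e_2K(\mathbf b_-,\mathbf x)\big\|^2 .$$

The two coordinates of the loss involve different prototypes, so by symmetry it suffices to study $\mathbf b_+$. Write

$$\bar\mu=\mu_+-\mu_-,\qquad \Delta_+=\mathbf b_+-\mu_+,\qquad \Delta_-=\mathbf b_+-\mu_-=\Delta_++\bar\mu .$$

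**Hypotheses:** Theorem 1 of Gupta et al. (2017) assumes, for some $\alpha,\delta>0$, that

$$\Delta_+^T\bar\mu\ge-\tfrac{1-\delta}{2}\|\bar\mu\|^2, \tag{A1}$$

$$d\ge 8(\alpha-\delta)\|\bar\mu\|^2, \tag{A2}$$

$$\|\Delta_+\|\ge 8\|\bar\mu\|\,e^{-\alpha\|\bar\mu\|^2/4}. \tag{A3}$$

**Conclusion:** It asserts that, for a suitable $\eta\ge0$, the point $\mathbf b_+'=\mathbf b_+-\eta\nabla_{\mathbf b_+}\mathcal R$ satisfies

$$\|\mathbf b_+'-\mu_+\|^2\le\|\mathbf b_+-\mu_+\|^2\left(1-0.01\,e^{-\alpha\|\bar\mu\|^2/4}\right). \tag{1}$$

## 4. Algorithm

We analyze this same gradient step, so only $\eta$ remains to be chosen.

**Step-size:** We take

$$\eta_*=2^{1+d/2}\,e^{\|\Delta_+\|^2/4}.$$

Appendix 6.1 shows that $\eta_*=2/\mathbb E_+K(\mathbf b_+,\mathbf x)$. The step size is therefore determined by the average similarity between the prototype and its own class.

Any step size that achieves (1) must depend on $\mathbf b_+$. To see this, let $\bar\mu\ne0$ and $\mathbf b_+=\mu_++t\bar\mu$ with $t\to\infty$. The gradient tends to zero, while (1) requires a move of length at least a fixed multiple of $t$.

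## 5. Analysis

We begin with the main theorem.

**Theorem 1.** *Assume (A1)–(A3). If $d=1$, assume also that $|\bar\mu|\ge1/5$. Then the gradient step with $\eta=\eta_*$ satisfies*

$$\|\mathbf b_+'-\mu_+\|\le\tfrac{35}{36}\,\|\mathbf b_+-\mu_+\| .$$

*In particular, (1) holds, since $(35/36)^2<0.99$.*

All proofs are in Appendix 6. The factor in (1) approaches one exponentially fast as $\alpha\|\bar\mu\|^2$ grows, whereas the factor in Theorem 1 is constant.

For $d=1$, some extra condition is unavoidable, as the next result shows.

**Proposition 1.** *Let $d=1$ and $\Delta_+\neq0$. Then (1) holds for some $\eta\ge0$ if and only if*

$$\rho:=\left(\tfrac23\right)^{3/2}e^{\Delta_+^2/4}\left(e^{-\Delta_+^2/3}+\frac{\Delta_-}{\Delta_+}\,e^{-\Delta_-^2/3}\right)<1 .$$

*If $0<\bar\mu\le1/8$, $\Delta_+=8\bar\mu$, $\alpha=1$ and $\delta=1/2$, then (A1)–(A3) hold but $\rho>1$.*

The case $\Delta_+=0$ is trivial, so Theorem 1 and Proposition 1 together establish the original statement in every instance where it is true. The counterexample satisfies the formal hypotheses of Gupta et al. (2017), but it lies outside the well-separated regime that their discussion concerns.

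Next, we iterate the one-step bound with a fixed step size.

**Corollary 1.** *Suppose that $\delta\le1$ and that $\mathbf b_+^{(0)}$ satisfies the hypotheses of Theorem 1. Let $D=\|\mathbf b_+^{(0)}-\mu_+\|$. Then gradient descent with $\eta=2^{1+d/2}$ satisfies*

$$\|\mathbf b_+^{(t)}-\mu_+\|\le\left(1-\tfrac1{36}e^{-D^2/4}\right)^tD$$

*up to and including the first iterate at distance less than $8\|\bar\mu\|e^{-\alpha\|\bar\mu\|^2/4}$ from $\mu_+$.*

Finally, one more differentiation gives local strong convexity, which is Theorem 2 of Gupta et al. (2017). The separation threshold printed there, $4/((\ln0.1)\delta)$, is negative. We use its absolute value, and we state the symmetric condition on $\mathbf b_-$ explicitly.

**Theorem 2.** *Let $d\ge1$, $\delta>0$ and $\|\bar\mu\|^2\ge4/(\delta\ln10)$. At every $\mathbf b_+$ that satisfies (A1) and $\|\Delta_+\|^2\le1/2$,*

$$0.06\,I\preceq2^{1+d/2}\,\nabla^2_{\mathbf b_+}\mathcal R\preceq I .$$

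*If $\mathbf b_-$ is restricted in the same way with the classes exchanged, then $\mathcal R$ is strongly convex in $B$ on the resulting convex set, with condition number less than $20$.*

## 6. Appendix: Proofs

### 6.1. Proof of Theorem 1

**The step.** Write $K=K(\mathbf b_+,\mathbf x)$. The part of $\mathcal R$ that depends on $\mathbf b_+$ is $\frac12\mathbb E_+(1-K)^2+\frac12\mathbb E_-K^2$. Completing the square in the Gaussian integral gives

$$\mathbb E_\pm K^k=(k+1)^{-d/2}\exp\left\{-\tfrac{k}{2(k+1)}\|\Delta_\pm\|^2\right\},\qquad k=1,2.$$

Hence

$$\mathcal R=\text{const}-2^{-d/2}e^{-\|\Delta_+\|^2/4}+\tfrac12\,3^{-d/2}\left(e^{-\|\Delta_+\|^2/3}+e^{-\|\Delta_-\|^2/3}\right).$$

Differentiating and multiplying by $\eta_*$, we get

$$\eta_*\nabla_{\mathbf b_+}\mathcal R=\Delta_+-p\Delta_+-q\Delta_-, \tag{2}$$

where

$$p=\left(\tfrac23\right)^{1+d/2}e^{-\|\Delta_+\|^2/12},\qquad q=p\,e^{-(\|\Delta_-\|^2-\|\Delta_+\|^2)/3}.$$

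The first term of (2) cancels the old error, leaving

$$\mathbf b_+'-\mu_+=(p+q)\Delta_++q\bar\mu. \tag{3}$$

**The bound.** Let $w=e^{-\delta\|\bar\mu\|^2/4}\le1$. Hypothesis (A1) says that $\|\Delta_-\|^2-\|\Delta_+\|^2\ge\delta\|\bar\mu\|^2$, so $q\le pw$. Substituting (A2) into (A3) gives

$$\|\Delta_+\|\ge8e^{-d/32}\,w\,\|\bar\mu\|. \tag{4}$$

The triangle inequality in (3) therefore yields

$$\|\mathbf b_+'-\mu_+\|\le\kappa\,\|\Delta_+\|,\qquad \kappa:=p\left(1+w+\tfrac18e^{d/32}\right).$$

For $d\ge2$ we have $p\le\frac49$. We also have $pe^{d/32}\le\frac23$, because $e^{1/16}<\frac32$. Thus

$$\kappa\le\tfrac89+\tfrac1{12}=\tfrac{35}{36}.$$

For $d=1$ and $|\bar\mu|\ge\frac15$, inequality (4) and $e^{-1/16}\ge\frac{15}{16}$ give $\Delta_+^2/12\ge w^2/5$. Since $(2/3)^{3/2}<0.545$, $\frac18e^{1/32}<0.13$ and $e^{-x}\le1/(1+x)$ for $x\ge0$,

$$\kappa\le0.545\cdot\frac{1.13+w}{1+w^2/5}\le0.545\cdot\frac{2.13}{1.2}<\tfrac{35}{36}.$$

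Here the fraction increases on $[0,1]$, as its derivative has the sign of $5-2.26w-w^2$. $\square$

### 6.2. Proof of Proposition 1

We have $\rho=p+q\Delta_-/\Delta_+$. By (2), the step with $\eta=\theta\eta_*$ gives

$$\mathbf b_+'-\mu_+=\big(1-\theta(1-\rho)\big)\Delta_+ .$$

If $\rho<1$, the choice $\theta=1/(1-\rho)$ lands exactly on $\mu_+$. If $\rho\ge1$, no $\theta\ge0$ reduces the error, so (1) fails.

In the example, (A1)–(A3) are immediate. Also $\Delta_+^2\le1$ and $\Delta_-^2-\Delta_+^2=17\bar\mu^2\le17/64$. Using $e^{-x}\ge1-x$, we get $p\ge0.54\cdot\frac{11}{12}=0.495$ and $q/p\ge1-\frac{17}{192}>0.91$. Hence

$$\rho=p+\tfrac98q\ge0.495\left(1+\tfrac98\cdot0.91\right)>1.\qquad\square$$

### 6.3. Proof of Corollary 1

Consider an iterate that satisfies (A1), (A3) and $\|\Delta_+\|\le D$. The fixed step size equals $\theta\eta_*$ with $\theta=e^{-\|\Delta_+\|^2/4}\in[e^{-D^2/4},1]$. The next error is thus the convex combination of $\Delta_+$ and the right side of (3), with weights $1-\theta$ and $\theta$. By Theorem 1, its norm is at most $(1-\theta/36)\|\Delta_+\|$.

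This error equals $c\Delta_++\theta q\bar\mu$, where $c=1-\theta+\theta(p+q)$. Since $p+q\le\kappa<1$, we have $c\in[0,1]$. As $\delta\le1$,

$$(c\Delta_++\theta q\bar\mu)^T\bar\mu\ge-c\,\tfrac{1-\delta}2\|\bar\mu\|^2\ge-\tfrac{1-\delta}2\|\bar\mu\|^2 .$$

So (A1) is preserved, and the claim follows by induction. $\square$

### 6.4. Proof of Theorem 2

Differentiating the closed form of $\mathcal R$ twice gives

$$H:=\eta_*\nabla^2_{\mathbf b_+}\mathcal R=(1-p-q)I-\left(\tfrac12-\tfrac23p\right)\Delta_+\Delta_+^T+\tfrac23q\,\Delta_-\Delta_-^T .$$

Let $s=\|\Delta_-\|^2-\|\Delta_+\|^2$. By (A1), $s\ge4/\ln10$. Thus $q=pe^{-s/3}\le0.57p$. Also $p\le0.545$, so $\frac12-\frac23p>0$.

Dropping the last term of $H$ and using $\|\Delta_+\|^2\le\frac12$, we get

$$\lambda_{\min}(H)\ge\tfrac34-\tfrac23p-q\ge0.75-1.24\cdot0.545>0.07 .$$

Dropping the middle term and using $se^{-s/3}\le3/e$, we get

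$$\lambda_{\max}(H)\le1-p-q+\tfrac23q\left(\tfrac12+s\right)\le1-p-q+\tfrac13q+\tfrac2ep\le1 .$$

Finally, $2^{1+d/2}\nabla^2_{\mathbf b_+}\mathcal R=e^{-\|\Delta_+\|^2/4}H$, and the scalar factor lies in $[\frac78,1]$. This proves both bounds. The Hessian in $B$ is block diagonal, and its $\mathbf b_-$ block obeys the same bounds by symmetry. The condition number is therefore at most $1/0.06<20$. $\square$
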